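# A Short Regret Proof for Learning with Varied Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

In *learning with varied objectives* (LVO), a learner chooses among $K$ actions for $T$ rounds while the weights on $d$ sub-objectives change arbitrarily. Ma, Zhang, Ding and Zhou bound the dynamic regret of their VaRons algorithm by $O(K\sqrt{dT\log(T/K)})$. We give a short, self-contained proof of this theorem for the unmodified algorithm. The proof follows one number: the value, at the true losses, of a Gaussian density centered at the current estimates. A reflection argument shows that prediction errors drive this value up, and it can never exceed the peak of the density. We need neither exponential concavity, nor the elliptical potential lemma, nor relative entropy. For the contextual variant ConVaRons, we show that the published bound fails for the algorithm as printed, and that our proof gives this bound for a repaired algorithm.

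**CCS Concepts:** Computing methodologies → Online learning settings.

**Keywords:** learning with varied objectives, online Newton step, log-barrier sampling, dynamic regret

## 1 Introduction

The objective of a deployed system often changes while the system is still learning. A cluster scheduler, for example, may receive one job that needs processing speed and another that needs memory, and observe only an overall quality score for each. Ma et al. [10] model such tasks as *learning with varied objectives* (LVO). Their VaRons algorithm estimates losses by the online Newton step (ONS) and samples actions from a log-barrier distribution. Their main theorem bounds its regret against the best action of every round.

Their analysis passes through an auxiliary online regression problem. Decision regret is first reduced to square-loss regret [6]. The square loss is then shown to be exponentially concave, which gives the quadratic lower bound required by the ONS regret theorem [8]. That theorem in turn rests on the elliptical potential lemma, which sums the terms $g_t^\top\mathbf H_t^{-1}g_t$ through a determinant identity. Finally, the bounds for the separate actions are combined through their pull counts.

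Known alternatives remove parts of this chain. Unbiased feedback can replace exponential concavity [6], but the elliptical potential remains. ONS can also be treated as exponential weights over Gaussians [12], at the cost of relative entropy, projections of distributions and a Gaussian exponential-concavity lemma. This leaves a question:

*Can the VaRons guarantee be proved directly, with none of these tools?*

We do so with two lemmas, each a few lines long. The first applies one scalar AM–GM inequality to the sampling rule. The second says that a Newton update multiplies a Gaussian density by at least $e^{u-u^2/2}$ on the feasible set, where $u$ is an affine function vanishing at the center. Its proof comes down to $\cosh u\le e^{u^2/2}$. Table 1 compares the routes, and Section 4 credits the ideas we use. The complete proof is Appendix A.1.

**Table 1: Tools used to control the estimation error (✓ means needed).**

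| Tool | Ours | ONS regret [8, 10] | Unbiased feedback [6] | Gaussian weights [12] |
|---|---|---|---|---|
| An exponential-concavity lemma | × | ✓ | × | ✓ |
| Elliptical potential lemma | × | ✓ | ✓ | × |
| Relative entropy, projection of distributions | × | × | × | ✓ |

## 2 Problem Formulation

**The LVO problem.** Each action $a$ in a set $\mathcal A$ of size $K$ has an unknown loss vector $\mathbf L(a)\in[0,1]^d$. In round $t$, the learner sees a weight vector $\mathbf w_t$ in the probability simplex, which may depend on the whole past. The loss of action $a$ is $\ell_t(a)=\mathbf w_t^\top\mathbf L(a)$. The learner plays $a_t$ and observes $y_t\in[0,1]$ with

$$\mathbb E[y_t\mid\text{past},\mathbf w_t,a_t]=\ell_t(a_t).\tag{1}$$

**Performance measures.** With $a_t^*\in\arg\min_a\ell_t(a)$, the dynamic pseudo-regret is

$$\bar{\mathcal R}_T=\sum_{t=1}^T\mathbb E\big[\ell_t(a_t)-\ell_t(a_t^*)\big].$$

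**Notation.** Logarithms are natural, and $\|x\|_H^2=x^\top Hx$. We write $\Pi_{\mathcal C}^H$ for the projection onto a closed convex set $\mathcal C$ in this norm. A subscript $t$ on a variable of the algorithm denotes its value before the update of round $t$.

## 3 Our approaches

This section states the algorithms and their guarantees. The proofs are in Appendix A.

### 3.1 VaRons for the LVO problem

We use the algorithm of [10] with all its constants. The update is given by equations (5) and (6) of that paper.

> **Algorithm 1: VaRons [10]**
>
> **Require:** $\gamma>0$. **Initialize:** $\epsilon=256/d$, and $\hat{\mathbf L}(a)=\mathbf 0$, $\mathbf H(a)=\epsilon I_d$ for all $a$.
>
> For $t=1,\dots,T$:
>
> 1. Given $\mathbf w_t$, set $\hat\ell_t(a)=\mathbf w_t^\top\hat{\mathbf L}(a)$ for all $a$.
> 2. Draw $a_t$ from $p_t(a)=\dfrac1{\gamma(\hat\ell_t(a)+\lambda_t)}$, where $\lambda_t>-\min_a\hat\ell_t(a)$ makes $p_t$ sum to one.
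> 3. Observe $y_t$ and set $r_t=y_t-\hat\ell_t(a_t)$.
> 4. Update $\mathbf H(a_t)\leftarrow\mathbf H(a_t)+4r_t^2\mathbf w_t\mathbf w_t^\top$.
> 5. Update $\hat{\mathbf L}(a_t)\leftarrow\Pi_{[0,1]^d}^{\mathbf H(a_t)}\big[\hat{\mathbf L}(a_t)+32r_t\mathbf H(a_t)^{-1}\mathbf w_t\big]$.

The following is the main theorem of [10], with explicit constants.

**Theorem 3.1.** *Let $\Lambda=K+dK\log\big(1+\frac T{64K}\big)$. For every $\gamma>0$ and $T\ge1$, Algorithm 1 satisfies*

$$\bar{\mathcal R}_T\le\frac{2(K-1)T}\gamma+\frac{16}{15}\gamma\Lambda.\tag{2}$$

*In particular, for every $T>K$, the learning rate $\gamma=\sqrt{T/(d\log(T/K))}$ gives*

$$\bar{\mathcal R}_T\le5K\sqrt{dT\log(T/K)}.$$

**Remark 1 (Scope).** Any learning rate of the same order gives a bound of the same order. The weights may be adaptive and may lie anywhere in the simplex. We do not use the gradient bound $2/\sqrt d$ of [10, Lemma A.2], which fails at the vertices when $d>1$: the gradient norm there can equal $2$.

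### 3.2 The contextual variant of LVO

Here each action has a known feature $\mathcal X(a)\in[0,1]^m$, and the $i$-th entry of $\mathbf L(a)$ is $\theta_i^\top\mathcal X(a)$. Stacking the $\theta_i$ into $\theta\in\mathbb R^{dm}$ gives $\ell_t(a)=\theta^\top(\mathbf w_t\otimes\mathcal X(a))$.

ConVaRons keeps one estimate $\hat\theta$, initially $\mathbf 0$. It predicts $\hat\ell_t(a)=\hat\theta^\top(\mathbf w_t\otimes\mathcal X(a))$ and samples as above. With $\mathbf z_t=\mathbf w_t\otimes\mathcal X(a_t)$, it updates

$$\mathbf H\leftarrow\mathbf H+4r_t^2\mathbf z_t\mathbf z_t^\top,\qquad
\hat\theta\leftarrow\Pi_{\mathcal C}^{\mathbf H}\Big[\hat\theta+\frac2\beta r_t\mathbf H^{-1}\mathbf z_t\Big].$$

The printed parameters are $\beta=\min\{\frac14,\frac d{16m}\}$, $\mathbf H_1=\frac d{\beta^2m}I$ and $\mathcal C=\mathbb R^{dm}$. With these, the bound $O(\sqrt{dmKT\log T})$ of [10, Theorem 3.2] does not hold uniformly in $d$ (Appendix A.3). We therefore take

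$$\beta=\frac1{16},\qquad
\mathbf H_1=\frac{256}{dK}\,I_d\otimes\sum_a\mathcal X(a)\mathcal X(a)^\top,\qquad
\mathcal C=\{\vartheta:\vartheta_i^\top\mathcal X(a)\in[0,1]\text{ for all }i,a\}.\tag{3}$$

If the features do not span $\mathbb R^m$, we work in coordinates on their span. Then $\mathbf H_1$ is positive definite and the dimension is at most $dm$.

**Theorem 3.2.** *For $T\ge2$, ConVaRons with parameters (3) and $\gamma=\sqrt{KT/(dm\log T)}$ satisfies*

$$\bar{\mathcal R}_T\le6\sqrt{dmKT\log T}.$$

**Remark 2 (Assumptions).** This is the rate stated in [10], in the same model. No bound on $\|\theta\|$ is needed.

## 4 Related work

One related line is **sampling by inverse gaps**. The rule goes back to Abe and Long [1]. The inequality in Lemma A.1 is, up to constants, that of Foster and Rakhlin [6]; see also [7]. Foster et al. [5] showed that the log-barrier distribution is optimal for it. The usual proof splits the regret into the estimated regret, the error on the played action and the error on the best action, and treats these separately. We use one two-sided bound that is the same for all actions. Reading $1/p(a)$ as a confidence width is familiar from [2, 14].

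The other line is the **analysis of ONS**. The standard argument is due to Hazan et al. [8] and is still used in recent work [3]. Foster and Rakhlin [6] use unbiased feedback to bound the estimation error of a Newton-type update directly, as we do. The identification of ONS with Gaussian exponential weights is due to van Erven and Koolen [12] and van der Hoeven et al. [11], and is the closest precedent for Lemma A.2. Those works, like the recent analysis of Li et al. [9], track relative entropy and evaluate a Gaussian integral. The inequality $\mathbb Ee^{U-U^2/2}\le1$ for symmetric $U$ is de la Peña's [4, Lemma 6.1]. Following the weight of a single comparator is the classical argument for exponential weights [13].

Our contribution is to combine these ideas into a pointwise inequality between densities. Symmetry then does the work of the elliptical potential lemma, and the projection step reduces to a comparison of two distances.

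## 5 Conclusion and Future work

The VaRons guarantee follows from a scalar bound for its sampling rule and the symmetry of a Gaussian about its mean. The same two facts cover the contextual problem once the parameters of ConVaRons are repaired. We do not know whether the linear dependence on $K$ in Theorem 3.1 is tight for VaRons itself.

## Supplementary Materials

## A Theoretical Analysis

None of the proofs below relies on a result from the references.

### A.1 Proof of Theorem 3.1

The first lemma bounds the regret of one round by the squared prediction error.

**Lemma A.1.** *Let $\ell,\hat\ell\in\mathbb R^{\mathcal A}$, $\delta=\ell-\hat\ell$ and $\gamma>0$. Suppose $p(a)=1/(\gamma(\hat\ell(a)+\lambda))$ is a probability distribution. Then, for every $b\in\mathcal A$,*

$$\sum_ap(a)\big(\ell(a)-\ell(b)\big)\le\frac{2(K-1)}\gamma+\frac\gamma4\sum_ap(a)\delta(a)^2.$$

*Proof.* Put $v(a)=\frac\gamma4p(a)\delta(a)^2$. By AM–GM, $|\delta(a)|\le\frac1{\gamma p(a)}+v(a)$. Since $\ell(a)+\lambda=\frac1{\gamma p(a)}+\delta(a)$, this says

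$$-v(a)\le\ell(a)+\lambda\le\frac2{\gamma p(a)}+v(a).$$

Hence $\ell(a)-\ell(b)\le\frac2{\gamma p(a)}+\sum_cv(c)$ for $a\ne b$. Multiply by $p(a)$ and sum over $a\ne b$. □

For a positive definite $n\times n$ matrix $H$, write

$$\varphi_{x,H}(\theta)=(512\pi)^{-n/2}\sqrt{\det H}\;\exp\big(-\|\theta-x\|_H^2/512\big)\tag{4}$$

for the Gaussian density with mean $x$ and covariance $256H^{-1}$. The second lemma describes how a Newton update changes this density.

**Lemma A.2.** *Let $\mathcal C\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $x,z\in\mathbb R^n$ and $r\in\mathbb R$. Set*

$$H'=H+4r^2zz^\top,\qquad\tilde x=x+32r(H')^{-1}z,\qquad x'=\Pi_{\mathcal C}^{H'}[\tilde x],$$

*and $u(\theta)=rz^\top(\theta-x)/8$. Then*

$$\varphi_{x',H'}\ \ge\ \varphi_{x,H}\,e^{u-u^2/2}\quad\text{on }\mathcal C.$$

*Proof.* Expanding the square gives

$$\|\theta-\tilde x\|_{H'}^2=\|\theta-x\|_H^2+256u^2-512u+\text{const},$$

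where the constant does not depend on $\theta$. So $\varphi_{x,H}\,e^{u-u^2/2}=Z\varphi_{\tilde x,H'}$ on $\mathbb R^n$ for some $Z>0$. Reflection about $x$ preserves $\varphi_{x,H}$ and changes the sign of $u$. Integrating, and using $\cosh u\le e^{u^2/2}$, we get

$$Z=\int\varphi_{x,H}\,e^{u-u^2/2}=\int\varphi_{x,H}\,e^{-u^2/2}\cosh u\le1.$$

Projection does not increase the $H'$-distance to any point of $\mathcal C$. Thus $\varphi_{x',H'}\ge\varphi_{\tilde x,H'}\ge Z\varphi_{\tilde x,H'}$ on $\mathcal C$. □

We now apply the two lemmas to the algorithm.

*Proof of Theorem 3.1.* Let $\delta_t=\ell_t(a_t)-\hat\ell_t(a_t)$, and consider the density at the true losses,

$$F_t=\prod_{a\in\mathcal A}\varphi_{\hat{\mathbf L}_t(a),\mathbf H_t(a)}\big(\mathbf L(a)\big).$$

Up to time $T+1$, the estimates and matrices are bounded and $\mathbf H_t(a)\succeq\epsilon I_d$, so $\log F_t$ is integrable.

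*Errors raise the density.* Round $t$ changes only the factor of $a_t$. Lemma A.2 at $\theta=\mathbf L(a_t)$, where $u=r_t\delta_t/8$, gives

$$\log\frac{F_{t+1}}{F_t}\ge\frac{r_t\delta_t}8-\frac{r_t^2\delta_t^2}{128}.$$

Both $y_t$ and $\hat\ell_t(a_t)$ lie in $[0,1]$, so $r_t^2\le1$. By (1), $r_t$ has mean $\delta_t$ given the past, $\mathbf w_t$ and $a_t$. Taking expectations and summing,

$$\frac{15}{128}\sum_{t=1}^T\mathbb E[\delta_t^2]\le\mathbb E\log\frac{F_{T+1}}{F_1}.\tag{5}$$

*The density is at most its peak.* The exponential in (4) is at most $1$ at time $T+1$. It is at least $e^{-1/2}$ at time $1$, because $\epsilon\|\mathbf L(a)\|_2^2\le256$. Therefore

$$2\log\frac{F_{T+1}}{F_1}\le K+\log\prod_a\det\frac{\mathbf H_{T+1}(a)}\epsilon\le K+dK\log\Big(1+\frac T{64K}\Big)=\Lambda.\tag{6}$$

The second inequality is AM–GM for the $dK$ eigenvalues of the matrices $\mathbf H_{T+1}(a)/\epsilon$. Their sum is $dK+\frac4\epsilon\sum_tr_t^2\|\mathbf w_t\|_2^2\le dK+dT/64$.

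*Conclusion.* By (5) and (6), $\sum_t\mathbb E[\delta_t^2]\le\frac{64}{15}\Lambda$. Applying Lemma A.1 in each round with $b=a_t^*$ gives

$$\bar{\mathcal R}_T\le\frac{2(K-1)T}\gamma+\frac\gamma4\sum_{t=1}^T\mathbb E[\delta_t^2]\le\frac{2(K-1)T}\gamma+\frac{16}{15}\gamma\Lambda,$$

which is (2). If $T\ge2K$, then $\Lambda\le\frac52dK\log(T/K)$, and the stated $\gamma$ gives the final bound with constant $2+\frac83<5$. If $K<T<2K$, that bound follows from $\bar{\mathcal R}_T\le T<2K$ and $T\log(T/K)\ge T-K\ge1$. □

**Remark 3 (Constants).** The appendix of [10] arrives at the explicit bound $(K-1)T/\gamma+2\gamma\Lambda$. This also follows, since the factor $2$ in Lemma A.1 can be dropped, as is known (cf. [5]). Indeed, if $\rho$ is the left side of that lemma, then $\sum_ap(a)\delta(a)-\delta(b)=\rho-\frac K\gamma+\frac1{\gamma p(b)}$, and so

$$0\le\sum_ap(a)\Big(\frac\gamma2\delta(a)-1+\frac{\mathbb 1\{a=b\}}{p(b)}\Big)^2=\frac{\gamma^2}4\sum_ap(a)\delta(a)^2-\gamma\rho+K-1.$$

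With this form, (2) improves to $(K-1)T/\gamma+\frac{16}{15}\gamma\Lambda$.

### A.2 Proof of Theorem 3.2

If $T<dK$, the claim follows from $\bar{\mathcal R}_T\le T\le\sqrt{dKT}$. So assume $T\ge dK$.

The set $\mathcal C$ in (3) is compact and convex, contains $\mathbf 0$ and $\theta$, and keeps all predictions in $[0,1]$. The derivation of (5) therefore applies unchanged to $F_t=\varphi_{\hat\theta_t,\mathbf H_t}(\theta)$. For the two endpoints,

$$\|\theta\|_{\mathbf H_1}^2=\frac{256}{dK}\sum_a\|\mathbf L(a)\|_2^2\le256,\qquad
\mathbf z_t\mathbf z_t^\top\preceq I_d\otimes\mathcal X(a_t)\mathcal X(a_t)^\top\preceq\frac{dK}{256}\mathbf H_1.$$

The second relation gives $\mathbf H_{T+1}\preceq(1+dKT/64)\mathbf H_1\preceq T^2\mathbf H_1$. By (4),

$$2\log\frac{F_{T+1}}{F_1}\le1+2dm\log T\le\tfrac72dm\log T.$$

Hence (2) holds with $\frac72dm\log T$ in place of $\Lambda$. The stated $\gamma$ gives the constant $2+\frac{56}{15}<6$. □

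### A.3 Why the contextual parameters must change

**Proposition A.3.** *With the printed parameters and any $\gamma=O(\sqrt{KT/(dm\log T)})$, there are instances on which the ratio $\bar{\mathcal R}_T/\sqrt{dmKT\log T}$ for ConVaRons tends to infinity.*

*Proof.* For an integer $n\ge2$, take $d=n^2$, $T=n^3$, $m=1$ and $K=2$. Let $\mathcal X(1)=0$, $\mathcal X(2)=1$, $\theta=\mathbf 1$ and $\mathbf w_t=\mathbf 1/d$, with noiseless feedback. The two actions have losses $0$ and $1$. The printed parameters are $\beta=1/4$ and $\mathbf H_1=16d\,I$.

Playing action 1 changes nothing. By induction, $\mathbf 1$ is always an eigenvector of $\mathbf H$ with eigenvalue $h\ge16d$, and $\hat\theta=s\mathbf 1$ with $s\in[0,1]$. Playing action 2 raises $s$ by

$$\frac{8(1-s)}{hd}\le\frac{1-s}{2d^2}.$$

Thus $s\le T/(2d^2)=1/(2n)$ throughout. Since $\gamma=O(\sqrt n)$, we have $\gamma s\le1$ for large $n$.

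The estimated losses are $0$ and $s$. So $p_t(1)\ge\frac12$ and $1/p_t(2)=1/p_t(1)+\gamma s\le3$. Therefore $\bar{\mathcal R}_T\ge n^3/3$, whereas $\sqrt{dmKT\log T}=O(n^{5/2}\sqrt{\log n})$. □

In this example $\theta$ and all the iterates lie in $[0,1]^{dm}$, so projecting onto that cube would not restore the bound.
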